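# CQS: Sharp Limits of Bayesian Averaging through Coupled Quantized Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian compression methods predict by averaging $M$ sparse networks whose weights come from a learned codebook of $K$ values. Averaging helps in experiments, but it has not been known how much precision it can recover. We study the best exponent $e$ in an error bound of the form $K^{-e}$, so that $M$ samples of $b$ bits are worth one network of $eb$ bits. For ReLU networks, the exponent is exactly $1+\frac13+\dots+3^{1-M}$ for every $M$. For smooth activations such as GELU and SiLU, it is $(1+o(1))M/\ln M$. The smooth exponent falls to $\Theta(\sqrt M)$ on uniform grids, and independent sampling always has exponent $1$. The upper bounds come from explicit rounding schemes that keep the architecture and the pruning mask. The lower bounds allow arbitrary masks and couplings, even when only the first layer is quantized.

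## 1 Introduction

Pruning and low-bit quantization make deep networks cheaper to store and run, but they change the function that the network computes. A common remedy is to average the outputs of several quantized copies (Vogel et al., 2016; Nam and Lee, 2024). Zhu et al. (2019) put the resulting design question in their title: more bits per network, or more networks per bit?

The SQS method of Wang et al. (2025) combines averaging with a *learned* codebook. It fits a posterior over sparse networks with $K$ shared values and averages $M$ independent draws. Its experiments show that averaging beats greedy rounding and that the gain levels off after a few samples. Its convergence theorem concerns the expected loss of one draw, so it does not address either observation.

This leaves a basic question. *If the codebook and the joint choice of the samples are both optimized, how much precision can averaging recover?* For a linear model, each sample can encode the error left by the previous ones, and the bits add up. In a nonlinear network, each sample must pass through the activations on its own.

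We answer the question with **C**oupled **Q**uantized **S**amples (CQS) and with lower bounds that apply to every method. Table 1 gives the results.

**Table 1.** The best exponent $e$ in the error bound $K^{-e}$ for an average of $M$ samples.

| Activation | Independent samples | Coupled, uniform grid | Coupled, learned codebook |
|---|---|---|---|
| ReLU | $1$ | $\frac32(1-3^{-M})$ | $\frac32(1-3^{-M})$ |
| Smooth | $1$ | $\Theta(\sqrt M)$ | $(1+o(1))\,M/\ln M$ |

The paper makes three contributions.

- **An exact law for ReLU networks.** The $m$-th sample contributes a fraction $3^{1-m}$ of its bits. Thus no fixed number of samples raises the exponent to $3/2$.
- **An asymptotically exact law for smooth networks.** The exponent lies between $M/H_M$ and $\sum_{m\le M}1/H_m$, where $H_m$ is the harmonic number. The two bounds have ratio tending to one.
- **Separations between inference strategies.** For smooth activations, a learned codebook improves the exponent almost quadratically over a uniform grid. For ReLU, about $\log\log K$ coupled samples reach an accuracy that takes nearly $K$ independent samples or more.

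## 2 Preliminaries

**Networks.** Let $X\sim\mathcal N(0,I_p)$ and $\|f\|^2=\mathbb E f(X)^2$. We write $|\cdot|$ for the Euclidean norm and $[M]=\{1,\dots,M\}$. A network with $L$ hidden layers of width $N$ computes

$$
z_1=\frac{W_1x}{\sqrt p}+b_1,\qquad z_{\ell+1}=\frac{W_{\ell+1}\sigma(z_\ell)}{N}+b_{\ell+1},\qquad f_\theta(x)=z_{L+1}\in\mathbb R .
$$

The full-precision parameters $\theta\in\mathbb R^T$ satisfy $\|\theta\|_\infty\le B$, where $B\ge1$. Any fully connected network of this shape has this form for some $B$. We write $f_\theta(x)=g(W_1x/\sqrt p)$ and call $g:\mathbb R^N\to\mathbb R$ the *head*.

**Low-bit quantization.** A codebook is a set $\mathcal Q\subset\mathbb R$ with $|\mathcal Q|\le K$, where $K\ge2$. We count zero as one of its values, so a vector in $\mathcal Q^T$ may have any pruning mask. A *uniform grid* is a codebook $\{0,\pm s,\dots,\pm ks\}$ with $2k+1\le K$.

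**Bayesian averaging.** The smallest error of an average of $M$ quantized samples is

$$
\mathcal E_M(\theta,K)=\inf_{\mathcal Q}\ \min_{\tilde\theta^1,\dots,\tilde\theta^M\in\mathcal Q^T}\Big\|f_\theta-\frac1M\sum_{m=1}^Mf_{\tilde\theta^m}\Big\| .
$$

The codebook may depend on $\theta$. A lower bound on $\mathcal E_M$ therefore applies to every realization of every posterior sampler. We define $\mathcal E_M^{\rm unif}$ in the same way, except that each layer of each sample lies on its own uniform grid.

The *exponent* is the supremum of those $e$ for which the error is at most $CK^{-e}$ on all networks satisfying the relevant regularity condition in Section 3.2. Here $C$ must not depend on $K$, $p$ or $N$. This uniformity matters because a network with fewer than $K$ weights is its own codebook. We use the notation

$$
e_M=\sum_{j=0}^{M-1}3^{-j}=\tfrac32(1-3^{-M}),\qquad H_m=\sum_{j=1}^m\frac1j,\qquad \Lambda_M=\sum_{m=1}^M\frac1{H_m}.
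$$

## 3 Methodology

We construct weighted averages $\sum_m c_mf_{\theta^m}$ with $\theta^m\in\mathcal Q_0^T$. Multiplying the output layer of $\theta^m$ by $Mc_m$ turns such a sum into an ordinary average. The resulting codebook is

$$
\mathcal Q=\mathcal Q_0\cup\bigcup_{m=1}^M Mc_m\mathcal Q_0,\qquad |\mathcal Q|\le(M+1)|\mathcal Q_0|. \tag{1}
$$

If $\mathcal Q_0$ is a uniform grid, every layer stays on a uniform grid.

### 3.1 CQS: Coupled rounding of the samples

#### 3.1.1 Error feedback for ReLU networks

Each sample overshoots in order to cancel the error of its predecessors. Fix an integer $k\ge1$ and put

$$
\varepsilon=1/k,\qquad a_m=\frac{3^{m-1}-1}{2\cdot3^{M-1}},\qquad \lambda_m=\varepsilon^{a_m},\qquad c_m=\frac{\lambda_m}{\sum_j\lambda_j}.
$$

Let $\operatorname{round}$ denote coordinatewise rounding to the nearest multiple of $B\varepsilon$. Starting from $u_0=0$, set

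$$
\theta^m=\operatorname{round}\big(\theta-u_{m-1}/\lambda_m\big),\qquad u_m=u_{m-1}+\lambda_m(\theta^m-\theta). \tag{2}
$$

A smaller $\lambda_m$ leaves a smaller residual $u_m$, but it moves $\theta^m$ farther from $\theta$. The exponents $a_m$ balance these effects.

#### 3.1.2 Digit interpolation for smooth networks

Fix an integer base $R\ge2$. Expanding each coordinate with its sign gives $\theta=B\sum_{j\ge1}v_jR^{-j}$, where $v_j\in\mathbb Z^T$ and $\|v_j\|_\infty<R$.

A *layout* cuts the leading digits into $J$ consecutive blocks. Block $i$ has length $n_i$ and is preceded by $s_i$ digits. We use each block as the coefficients of a polynomial:

$$
\theta(t)=B\sum_{i=1}^JR^{-s_i-1}\sum_{k=0}^{n_i-1}v_{s_i+1+k}\,t^k. \tag{3}
$$

At $t=1/R$, this curve returns the leading digits of $\theta$. At $t=m/M$, each block takes only $O(R)$ values per coordinate. We evaluate the network at the latter points and interpolate to the former:

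$$
\theta^m=\theta(m/M),\qquad c_m=\prod_{j\in[M]\setminus\{m\}}\frac{M/R-j}{m-j}. \tag{4}
$$

Long blocks save codebook entries but bend the curve, so they must hold less significant digits. For $D>0$, call a layout *$D$-admissible* if $n_i\le1+s_i/D$ for all $i$ and $\sum_in_i\ge DM$. We use two admissible layouts.

- **Harmonic layout.** Take $D=M!$. For $n=1,\dots,M$ in turn, use $D/n$ blocks of length $n$. Then $J=DH_M$.
- **Two-block layout.** Take $D=M^{-1/2}$, $n_1=1$ and $n_2=1+\lfloor\sqrt M\rfloor$.

**Remarks.** Both schemes act on each weight separately and need no data. Both send zero weights to zero, so all samples inherit the pruning mask of $\theta$. Their codebooks depend on $\theta$ only through $B$.

### 3.2 Theoretical Justification of CQS

The upper bounds use one of two regularity conditions.

**Condition 1 (smooth activation).** The function $\sigma$ is infinitely differentiable, and each of $\sigma',\sigma'',\dots$ is bounded.

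**Condition 2 (ReLU with a margin).** We have $\sigma(t)=\max(t,0)$. Every hidden pre-activation $z$, unit vector $a$ and $t>0$ satisfy
$$\mathbb E\big[(1+(a\cdot X)^4)\,\mathbf 1\{|z(X)|\le t\}\big]\le\kappa t.$$

The lower bounds need a nonlinear head. A *kink* with unit normal $a$ is a ball, centered at some $\xi^0$, on which $g(\xi)$ equals an affine function plus $\gamma\max(0,a\cdot(\xi-\xi^0))$ with $\gamma\neq0$.

**Condition 3 (nondegenerate head).**

- *Smooth case.* There is a ball $\Omega$ on which $\partial_{u_1}\cdots\partial_{u_M}g\not\equiv0$ for all nonzero $u_1,\dots,u_M\in\mathbb R^N$.
- *ReLU case.* There is a finite family of kinks such that, for all nonzero $u_1,\dots,u_M$, one of its normals is orthogonal to no $u_i$.

For $N=1$, any non-polynomial head satisfies Condition 3 for every $M$. The conditions also hold for typical deep networks, as we prove in Appendix D.

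**Proposition 1.** *Let $L,N\ge2$, and draw the parameters of the head independently and uniformly from $[-1,1]$.*

*(a) For tanh, sigmoid, softplus, SiLU and GELU, Condition 3 holds almost surely for every $M$.*

*(b) For ReLU and fixed $L,M$, Condition 3 holds with probability tending to one as $N\to\infty$. Almost surely, Condition 2 holds whenever the singular values of $W_1/\sqrt p$ lie in $[\frac12,1]$, with $\kappa$ depending only on the head.*

The first two lemmas analyze the constructions.

**Lemma 1.** *Under Condition 2, the samples (2) lie on a uniform grid with $4k+1$ points, and*
$$\Big\|f_\theta-\sum_mc_mf_{\theta^m}\Big\|\le CMk^{-e_M},\qquad C=C(B,L,\kappa).$$

**Lemma 2.** *Under Condition 1 and for a $D$-admissible layout, the entries of the samples (4) lie in a fixed set of at most $CR^J$ values, and*
$$\Big\|f_\theta-\sum_mc_mf_{\theta^m}\Big\|\le CR^{-DM}.$$
*Here $C$ depends only on $B,L,M,\sigma$ and the layout.*

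For the lower bounds, write $W=W_1\in[-1,1]^{N\times p}$. Given subspaces $V_1,\dots,V_M\subset\mathbb R^p$ and a group $G\subseteq[M]$, let $\Pi_G$ be the orthogonal projection onto $(\sum_{m\in G}V_m)^\perp$. Put

$$
\rho_G=\frac{\|W\Pi_G\|_F}{\sqrt{Np}}\le1 .
$$

This measures how much of the first layer the group misses. We call the subspaces *sorted* if $\rho_{\{1\}}\le\dots\le\rho_{\{M\}}$, and we set $\rho_{\{M+1\}}=1$.

**Lemma 3.** *Assume Condition 3, and let the $N$ singular values of $W/\sqrt p$ lie in $[\frac12,1]$. Let $F_m$ be any measurable function invariant under translations by $V_m^\perp$, and put $E=\|f_\theta-\sum_mF_m\|$. There is $c=c(g,M)>0$ such that:*

*(a) in the smooth case, $E\ge c\prod_i\rho_{G_i}$ for every partition $(G_i)$ of $[M]$;*

*(b) in the ReLU case, with sorted subspaces, $E\ge c\,\rho_{[j]}\,\rho_{\{j+1\}}^{1/2}$ for every $j\in[M]$.*

Suppose each row of a sample's first layer has at most $K$ distinct values. Labeling the entries of each row by value gives a *pattern* $A\in[K]^{N\times p}$. Let $V(A)$ be the span of the $NK$ vectors $(\mathbf 1\{A_{ij}=k\})_{j\le p}$. It contains the rows of that layer, whatever the codebook is. Hence the sample is invariant under translations by $V(A)^\perp$.

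**Lemma 4.** *Let $W$ be uniform on $[-1,1]^{N\times p}$, with $p\ge C_1(M,N)K\log K$. There is $c=c(M)>0$ such that the following hold with probability at least $1-3\cdot2^{-p}$.*

*(a) For all patterns $A^1,\dots,A^M$, with $V_m=V(A^m)$, some partition has $\prod_i\rho_{G_i}\ge cK^{-\Lambda_M}$.*

*(b) For all such patterns, after sorting, $\max_j\rho_{[j]}\rho_{\{j+1\}}^{1/2}\ge cK^{-e_M}$.*

*(c) Suppose $N=1$ and $|W|\ge\sqrt p/2$. For all $q^1,\dots,q^M\in\mathbb Z^p$ with $\|q^m\|_\infty\le(K-1)/2$, with $V_m=\operatorname{span}(q^m)$, some partition has $\prod_i\rho_{G_i}\ge cK^{-1-\sqrt{2M}}$.*

Appendix A proves Lemmas 1 and 2. Appendices B and C prove Lemmas 3 and 4.

In the theorems, *for a random first layer* has the following meaning. Fix $M$ and a head satisfying Condition 3, and draw $W_1$ uniformly from $[-1,1]^{N\times p}$. There are $c,C_1>0$, depending only on the head and $M$, such that the claim holds with probability at least $1-e^{-cp}$ whenever $p\ge C_1K\log K$.

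**Theorem 1 (ReLU).** *Under Condition 2,*
$$\mathcal E_M(\theta,K)\le C(B,L,\kappa)\,M^{5/2}K^{-e_M}.$$
*For a random first layer,*
$$\mathcal E_M(\theta,K)\ge cK^{-e_M}.$$
*Both bounds also hold for $\mathcal E_M^{\rm unif}$.*

**Theorem 2 (smooth activation, learned codebook).** *Under Condition 1,*
$$\mathcal E_M(\theta,K)\le C(B,L,M,\sigma)\,K^{-M/H_M}.$$
*For a random first layer,*
$$\mathcal E_M(\theta,K)\ge cK^{-\Lambda_M}.$$
*Both $M/H_M$ and $\Lambda_M$ equal $(1+o(1))M/\ln M$.*

**Theorem 3 (smooth activation, uniform grid).** *Under Condition 1,*
$$\mathcal E^{\rm unif}_M(\theta,K)\le C(B,L,M,\sigma)\,K^{-\sqrt M/2}.$$
*For $N=1$ and a random first layer,*
$$\mathcal E_M^{\rm unif}(\theta,K)\ge cK^{-1-\sqrt{2M}}.$$

*Proof of Theorems 1–3.* For the upper bound in Theorem 1, apply Lemma 1 with $k=\lfloor K/(10M)\rfloor$. If $k\ge1$, then $k\ge K/(20M)$ and the codebook (1) has at most $10Mk\le K$ values.

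For Theorem 2, use the harmonic layout with the largest $R$ for which (1) has at most $K$ values. Then $R\ge cK^{1/(DH_M)}$, and Lemma 2 gives the bound.

For Theorem 3, use the two-block layout. Its entries are bounded multiples of $BR^{-2}M^{-n_2}$, so they lie on a uniform grid with $O(R^2)$ points. The error is $O(R^{-\sqrt M})$.

If $K$ is too small for these choices, the zero network gives each bound after enlarging $C$.

For the lower bounds, Hoeffding's inequality shows that every entry of $WW^\top/p-I/3$ is at most $1/(12N)$ in absolute value, except with probability $2N^2e^{-cp}$. The singular values of $W/\sqrt p$ then lie in $[\frac12,1]$. Take $F_m=f_{\tilde\theta^m}/M$. Theorem 1 follows from Lemmas 3(b) and 4(b), Theorem 2 from Lemmas 3(a) and 4(a), and Theorem 3 from Lemmas 3(a) and 4(c). The asymptotics follow from $H_m\sim\ln m$. ∎

**Remark.** The lower bounds use only the first layer of each sample. They remain true if the later layers are replaced by arbitrary full-precision functions, and if each row of each sample has its own codebook. They therefore cover the layer-wise, four-window codebooks of SQS, with $4K+1$ in place of $K$.

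## 4 Related Work

**Ensembles of quantized networks.** Vogel et al. (2016) and Nam and Lee (2024) average independent stochastic roundings. Zhu et al. (2019) apply bagging and boosting to binary networks. Wang et al. (2025) average posterior draws over the learned codebooks of Dong et al. (2022). These works support averaging by experiment. We know of no earlier determination of its optimal error exponent.

**Residual expansions.** The closest constructions expand each weight matrix into low-bit residuals. Zhang et al. (2024) obtain exponential convergence by adding the branches after every layer. Yvinec et al. (2023) regroup residuals into an approximately equivalent ensemble of parallel networks. Our lower bounds show that the bits cannot add up when $M$ copies of the architecture are combined only at the output. Exchanges between depth and precision within one network are studied by Ou et al. (2024) and Soltanalian (2026).

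**Noise shaping and coded computation.** Recursion (2) is a weighted form of the error feedback used in sigma-delta and beta quantization (Daubechies and DeVore, 2003; Chou and Güntürk, 2016). Reading digits as polynomial coefficients goes back to Toom (1963). Evaluating a function along a curve and interpolating is the basis of Lagrange coded computing and its approximate versions (Yu et al., 2019; Jahani-Nezhad and Maddah-Ali, 2020). The new elements here are the weights $\lambda_m$ and the harmonic layout.

**Ridge functions and diversity coding.** Removing ridge functions by differentiating in orthogonal directions is classical (Diaconis and Shahshahani, 1984). The harmonic sum appears in priority encoding (Albanese et al., 1996) and in symmetric multilevel diversity coding (Roche et al., 1997; Yeung and Zhang, 1999). Our proof of Lemma 4(a) adapts the converse for the latter problem. There, decoding from subsets is a requirement of the problem. Here only the full average must be accurate, and Lemma 3 shows that nonlinearity forces constraints on subsets.

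## 5 Comparison of Inference Strategies

The comparisons below are consequences of the theorems. All lower bounds refer to a random first layer.

**Independent vs. coupled samples.** If the samples are drawn independently from one distribution on $\mathcal Q^T$, then

$$
\mathbb E\Big\|f_\theta-\frac1M\sum_mf_{\tilde\theta^m}\Big\|^2=\frac1M\,\mathbb E\|f_\theta-f_{\tilde\theta}\|^2+\Big(1-\frac1M\Big)\|f_\theta-\mathbb Ef_{\tilde\theta}\|^2\ge\frac{c}{MK^2}.
$$

The inequality uses the one-sample lower bound, so $c$ does not depend on $M$. Independent sampling thus gains at most $\frac12\log_2M+O(1)$ bits, for any posterior and any codebook. Plain rounding attains exponent $1$, which completes Table 1.

**Effect of the number of samples.** For ReLU, $e_2=4/3$ and $e_4=40/27$, so four samples already come close to the limit $3/2$. For large $K$, taking $M=\lceil\log_3\log_2K\rceil$ in Theorem 1 gives error $O(K^{-3/2}(\log\log K)^{5/2})$. Independent sampling needs $\Omega(K/(\log\log K)^5)$ samples to match this.

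**Learned vs. uniform codebooks.** For ReLU, uniform grids with per-layer scales have the optimal exponent. For smooth activations they do not. At $M=64$, for example, the learned exponent exceeds $13.4$ and the uniform exponent is below $12.4$.

**More bits vs. more networks.** Storing $M$ samples with fixed-length indices takes $M\log_2K$ bits per weight. One network with that budget has error $O(K^{-M})$. Since $e_M<M$ and $\Lambda_M<M$ for $M\ge2$, the single network is strictly more accurate for large $K$. Coupled averaging is useful when the bit width of each network is fixed, for instance by hardware.

## 6 Conclusion

The value of averaging quantized networks depends on the activation. With ReLU, successive samples contribute $1,\frac13,\frac19,\dots$ of their bits. With a smooth activation, $M$ samples multiply the precision by about $M/\ln M$, and this requires both coupling and a non-uniform codebook.

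### Limitations

We measure $L^2$ distance to the full-precision network under Gaussian inputs, which is different from test accuracy. The exponents describe growth in $K$ at fixed $M$. The constant for the harmonic layout grows very quickly with $M$, so we claim no gain from it at two to four bits. The lower-bound constants depend on the head, and the lower bound of Theorem 3 is proved only for $N=1$. The exact smooth exponent at each $M$ and the leading constant for uniform grids remain open.

## Appendix A: Analysis of the Constructions

### A.1 Proof of Lemma 1

**Step 1: Linearize the network.** We show that there is a linear map $\mathcal D:\mathbb R^T\to L^2$ such that, for $0<r=\|v\|_\infty\le B$,

$$
\|\mathcal Dv\|\le Cr,\qquad \|f_{\theta+v}-f_\theta-\mathcal Dv\|\le Cr^{3/2}. \tag{5}
$$

Write $v=(W'_\ell,b'_\ell)_\ell$, and let $\delta_\ell$ be the change in $z_\ell$. Each coordinate $\delta$ of $\delta_\ell$ satisfies $|\delta|\le CrZ$ for a variable of the form

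$$
Z=1+\sum_j\alpha_j|a_j\cdot X|,\qquad |a_j|=1,\quad \alpha_j\ge0,\quad \sum_j\alpha_j\le2 .
$$

For neuron $i$ of the first layer, take $Z=1+|(W_1'X)_i|/(r\sqrt p)$. For later layers, take

$$
Z=1+\frac1{N\sqrt p}\sum_i\Big(\frac{|(W_1X)_i|}{B}+\frac{|(W_1'X)_i|}{r}\Big).
$$

The bound then follows by induction on $\ell\ge2$, together with $|z_{\ell,i}|\le CZ$.

Convexity and Condition 2 give $\mathbb E[Z^4\mathbf 1\{|z|\le t\}]\le Ct$ for every hidden pre-activation $z$. The linearization error of its neuron is

$$
\Gamma=\sigma(z+\delta)-\sigma(z)-\mathbf 1\{z>0\}\delta,\qquad |\Gamma|\le|\delta|\,\mathbf 1\{|z|\le|\delta|\}.
$$

Splitting according to $2^j\le Z<2^{j+1}$ gives

$$
\mathbb E\Gamma^2\le Cr^2\sum_{j\ge0}4^{-j}\,\mathbb E\big[Z^4\mathbf 1\{|z|\le Cr2^{j+1}\}\big]\le Cr^3 .
$$

Define $d_1=\delta_1$ and, with coordinatewise products,

$$
d_{\ell+1}=\tfrac1NW_{\ell+1}\big(\mathbf 1\{z_\ell>0\}d_\ell\big)+\tfrac1NW'_{\ell+1}\sigma(z_\ell)+b'_{\ell+1}.
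$$

Then $\mathcal Dv=d_{L+1}$ is linear in $v$ and has norm at most $Cr$. Moreover,

$$
\delta_{\ell+1}-d_{\ell+1}=\tfrac1NW_{\ell+1}\big(\mathbf 1\{z_\ell>0\}(\delta_\ell-d_\ell)+\Gamma_\ell\big)+\tfrac1NW'_{\ell+1}\big(\sigma(z_\ell+\delta_\ell)-\sigma(z_\ell)\big).
$$

Each coordinate of the last term has norm $O(r^2)$. By induction, each coordinate of $\delta_\ell-d_\ell$ has norm $O(r^{3/2})$, which proves (5).

**Step 2: Bound the feedback.** Rounding in (2) gives $\|u_m\|_\infty\le\lambda_mB\varepsilon/2$. Hence $\|\theta^1-\theta\|_\infty\le B\varepsilon$. For $m\ge2$, since $\lambda_{m-1}\ge\lambda_m$,

$$
\|\theta^m-\theta\|_\infty\le\frac{B\varepsilon}2\Big(1+\frac{\lambda_{m-1}}{\lambda_m}\Big)\le B\varepsilon^{1+a_{m-1}-a_m}\le B .
$$

All entries are therefore multiples of $B/k$ in $[-2B,2B]$.

We have $\sum_m\lambda_m\ge1$ and $\sum_m\lambda_m(\theta^m-\theta)=u_M$. So (5) bounds the error by

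$$
C\Big(\varepsilon^{1+a_M}+\varepsilon^{3/2}+\sum_{m=2}^M\varepsilon^{(3+3a_{m-1}-a_m)/2}\Big).
$$

The definition of $a_m$ gives $1+a_M=(3+3a_{m-1}-a_m)/2=e_M<3/2$. The error is thus at most $CM\varepsilon^{e_M}$. ∎

### A.2 Proof of Lemma 2

**Step 1: Count the values.** At $t=m/M$, the inner sum in (3), multiplied by $M^{n_i}$, has integer coordinates of size at most $n_iM^{n_i}R$. Each block thus has $O(R)$ possible values, and their sum has $O(R^J)$.

**Step 2: Differentiate along the curve.** Put $r=R^{-D}$. The $k$-th derivative of (3) involves only blocks with $n_i>k$. By admissibility, these have $s_i\ge Dk$. Hence $\|\theta^{(k)}(t)\|_\infty\le Cr^k$ for $t\in[0,1]$ and $0\le k\le M$.

We claim that every pre-activation satisfies

$$
\|\partial_t^kz_{\ell,i}\|_{L^q}\le C_qr^k\qquad(0\le k\le M,\ 1\le q<\infty). \tag{6}
$$

For $\ell=1$, the derivative is Gaussian with mean and standard deviation $O(r^k)$. Faà di Bruno's formula, Hölder's inequality and Condition 1 pass the bound from $z_{\ell,i}$ to $\sigma(z_{\ell,i})$. Leibniz's rule and Minkowski's inequality pass it to the next layer. The factor $1/N$ keeps the constants independent of the width.

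**Step 3: Interpolate.** Expand $t\mapsto f_{\theta(t)}$ about $1/R$ to degree $M-1$. By (6), the integral remainder has norm $O(r^M)$ on $[0,1]$. The weights in (4) are the Lagrange weights for evaluation at $1/R$. They reproduce the Taylor polynomial and satisfy $|c_m|\le M^M$. Therefore

$$
\Big\|f_{\theta(1/R)}-\sum_mc_mf_{\theta^m}\Big\|\le Cr^M .
$$

Finally, $\|\theta-\theta(1/R)\|_\infty\le Br^M$, because the layout covers at least $DM$ digits. The argument of Step 2, applied to the segment between these points with $k=1$, gives $\|f_\theta-f_{\theta(1/R)}\|\le Cr^M$. ∎

## Appendix B: Proof of Lemma 3

Write $\bar W=W/\sqrt p$, $F=\sum_mF_m$ and $\Delta_h\psi(x)=\psi(x+h)-\psi(x)$.

**Step 1: Remove the samples by finite differences.** Let $h_1,\dots,h_k$ have norm at most one, with $k\le M+1$. Suppose that each $V_m$ is orthogonal to some $h_i$. Difference operators commute, so $\Delta_{h_1}\cdots\Delta_{h_k}F=0$. With $u_i=\bar Wh_i$, we claim that every ball $\Omega\subset\mathbb R^N$ satisfies

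$$
\|\Delta_{u_1}\cdots\Delta_{u_k}g\|_{L^2(\Omega)}\le C(\Omega,M)\,E. \tag{7}
$$

Let $U_1$ be the row space of $W$. Let $U_2$ be its orthogonal complement within $U_1+\operatorname{span}(h_1,\dots,h_k)$, so that $\dim U_2\le M+1$. Writing $P_U$ for orthogonal projection, put

$$
S=\{x:\ \bar Wx\in\Omega,\ |P_{U_2}x|\le1\}.
$$

On $S$, the projection onto $U_1$ is also bounded, since $|P_{U_1}x|\le2|\bar Wx|$. If $h$ is a sum of some of the $h_i$, the Gaussian density $\varphi$ therefore satisfies

$$
\frac{\varphi(x)}{\varphi(x+h)}=e^{h\cdot x+|h|^2/2}\le C\qquad(x\in S).
$$

Thus $\|\mathbf 1_S\,(f_\theta-F)(\cdot+h)\|\le CE$. Summing the $2^k$ shifts gives $\|\mathbf 1_S\,\Delta_{h_1}\cdots\Delta_{h_k}f_\theta\|\le CE$.

The variables $\bar WX$ and $P_{U_2}X$ are independent. The first has density bounded below on $\Omega$, and $\mathbb P(|P_{U_2}X|\le1)\ge c$. This proves (7).

**Step 2: Choose directions.** Suppose $\rho_G>0$. Since $\|\bar W\Pi_G\|_{\rm op}\ge\rho_G$, there is a unit vector $h_G$, orthogonal to every $V_m$ with $m\in G$, such that $|\bar Wh_G|\ge\rho_G$. Let $\omega_G=\bar Wh_G/|\bar Wh_G|$. Any vector $s\omega_G$ with $|s|\le\rho_G$ may then be used in (7) to remove the group $G$. If a factor $\rho_G$ in the claimed bound is zero, there is nothing to prove.

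**Step 3: The smooth case.** Condition 3 and compactness give $c_0>0$ such that

$$
\|\partial_{\omega_1}\cdots\partial_{\omega_k}g\|_{L^2(\Omega)}\ge2c_0
$$

for all $k\le M$ and all unit vectors $\omega_i$. We also have

$$
\Delta_{u_1}\cdots\Delta_{u_k}g(\xi)=\int_{[0,1]^k}\partial_{u_1}\cdots\partial_{u_k}g\Big(\xi+\sum_it_iu_i\Big)\,dt .
$$

By uniform continuity, there is $\eta\in(0,1]$ such that the left side of (7) is at least $c_0\prod_i|u_i|$ whenever all $|u_i|\le\eta$. Taking $u_i=\eta\rho_{G_i}\omega_{G_i}$ proves (a).

**Step 4: The ReLU case.** By compactness, there is $\tau\in(0,1/(2M)]$ with the following property. For any $M$ or fewer unit vectors $\omega_i$, some kink in the family has $|a\cdot\omega_i|\ge\tau$ for all $i$. Choose $\eta\in(0,\frac12]$ so that every kink in the family has radius greater than $(M+2)\eta$.

Fix $j$, and take such a kink for the directions $\omega_{[j]},\omega_{\{j+1\}},\dots,\omega_{\{M\}}$. Put

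$$
\alpha=\tfrac12\eta\tau\rho_{[j]},\qquad \beta=\eta\tau\rho_{\{j+1\}}.
$$

Sorting gives $\alpha\le\beta/2$. We use the following vectors in (7):

- the multiple $u$ of $\omega_{[j]}$ with $a\cdot u=\alpha$;
- for each $m>j$, the multiple $u$ of $\omega_{\{m\}}$ with $a\cdot u=\beta$;
- the vector $\beta a$, which equals $\bar Wh$ for some $|h|\le2\beta\le1$.

Step 2 allows the first two choices, and all the vectors have length at most $\eta$. Let $\Omega$ be the ball of radius $\eta$ about the center $\xi^0$ of the kink. For $\xi\in\Omega$, all evaluation points lie in the kink. There are at least two differences, so the affine part of $g$ disappears.

With $n=M-j+1$ and $s=a\cdot(\xi-\xi^0)$, what remains is

$$
\gamma\sum_{i=0}^n(-1)^{n-i}\binom ni\big[\sigma(s+i\beta+\alpha)-\sigma(s+i\beta)\big].
$$

For $-n\beta\le s\le-n\beta+\beta/2$, only the term $i=n$ is nonzero, and the expression equals $\gamma\alpha$. Since $n\beta\le\eta/2$, this slab meets $\Omega$ in volume at least $c\beta$. Now (7) gives $E\ge c\alpha\sqrt\beta$, which proves (b). ∎

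## Appendix C: Proof of Lemma 4

Put $\nu=\log_2K$, $C_0=20M^2$ and $Y=3M\nu+2C_0$. Choose $C_1$ so that $p\ge MNK(Y+2)$.

### C.1 Entropy estimates

We will show that certain Borel sets $\mathcal B$ of matrices have probability less than $4^{-p}$. Each is defined by the existence of a tuple of patterns. Suppose instead that $\mathbb P(\mathcal B)\ge4^{-p}$, and let $W$ be uniform on $\mathcal B$. There are finitely many tuples, so choosing the first suitable one makes the patterns $A^m$ measurable functions of $W$. In part (c), $q^m$ plays the role of $A^m$.

Let $\mathsf h$ denote Shannon entropy in bits divided by $Np$, and write $A_G=(A^m)_{m\in G}$. For $y\ge0$, let $Z_y$ be the cell of the grid $2^{-\lfloor y\rfloor}\mathbb Z^{Np}$ that contains $W$. These partitions are nested. There are $2^{(\lfloor y\rfloor+1)Np}$ cells, and conditioning on $\mathcal B$ multiplies probabilities by at most $4^p$. Hence

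$$
\mathsf h(A^m)\le\nu,\qquad |\mathsf h(Z_y)-y|\le2. \tag{8}
$$

We use two standard volume bounds.

- For $0<\delta\le1$, a ball of radius $r$ in dimension $d$ has a $\delta r$-net of size at most $(3/\delta)^d$.
- A ball of radius $\lambda\sqrt n$ in $\mathbb R^n$ meets at most $(5(\lambda+1))^n$ cells of the integer grid.

Suppose that $\rho_G\le2^{-y}$ throughout $\mathcal B$, where $0\le y\le Y$. Then $W$ is within Frobenius distance $2^{-y}\sqrt{Np}$ of a subspace that is determined by $A_G$ and has dimension at most $MN^2K$. Its projection onto that subspace has norm at most $\sqrt{Np}$.

Given $A_G$, the matrix $W$ therefore lies in one of at most $2^{(y+2)MN^2K}\le2^{Np}$ balls of radius $2^{1-y}\sqrt{Np}$. Each ball meets at most $15^{Np}$ cells. Together with (8), this gives

$$
\mathsf h(Z_y\mid A_G)\le5,\qquad \mathsf h(A_G)\ge y-7. \tag{9}
$$

### C.2 Proof of part (a)

Fix $s\le M$. Put $y_0=0$ and $y_n=n\nu/H_s+C_0$ for $n\in[s]$. Let $\mathcal B$ be the set of $W$ for which some patterns $A^1,\dots,A^s$ satisfy $\rho_G\le2^{-y_{|G|}}$ for every nonempty $G\subseteq[s]$. Suppose that $\mathbb P(\mathcal B)\ge4^{-p}$, and define

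$$
\phi(n,y)=\frac1n\binom sn^{-1}\sum_{|G|=n}\mathsf h(A_G\mid Z_y).
$$

Han's inequality (Han, 1978) states that, for any jointly distributed finite random variables, the average entropy per variable of their $n$-element subsets is nonincreasing in $n$. Applying it conditionally gives $\phi(n,y)\ge\phi(n+1,y)$.

For $|G|=n$, the chain rule, (8) and (9) give

$$
\begin{aligned}
\mathsf h(A_G\mid Z_{y_{n-1}})-\mathsf h(A_G\mid Z_{y_n})
&=\mathsf h(Z_{y_n}\mid Z_{y_{n-1}})-\mathsf h(Z_{y_n}\mid Z_{y_{n-1}},A_G)\\
&\ge y_n-y_{n-1}-9 .
\end{aligned}
$$

Thus $\phi(n,y_{n-1})\ge\phi(n,y_n)+(y_n-y_{n-1}-9)/n$. Alternating this with Han's inequality yields

$$
\nu\ge\phi(1,0)\ge\sum_{n=1}^s\frac{y_n-y_{n-1}-9}{n}=\nu+C_0-9H_s,
$$

which is a contradiction.

Outside an event of probability $M4^{-p}\le2^{-p}$, every collection of $s\le M$ patterns therefore contains a nonempty group with

$$
\rho_G>2^{-C_0}K^{-|G|/H_s}.
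$$

Start from $[M]$ and remove such groups until nothing remains. A group removed from $s$ remaining patterns satisfies

$$
\frac{|G|}{H_s}\le\sum_{m=s-|G|+1}^s\frac1{H_m}.
$$

The resulting partition has $\prod_i\rho_{G_i}\ge2^{-MC_0}K^{-\Lambda_M}$.

### C.3 Proof of part (b)

Put $\zeta=e_M\nu+C_0$. Suppose some sorted patterns satisfy $\rho_{[j]}\rho_{\{j+1\}}^{1/2}\le2^{-\zeta}$ for all $j\in[M]$. Define

$$
x_m=\big\lfloor\min\{-\log_2\rho_{\{m\}},\,2\zeta\}\big\rfloor,\qquad y_j=\max\Big\{0,\ \zeta-\frac{x_{j+1}+1}2\Big\}.
$$

Then $Y\ge x_1\ge\dots\ge x_M\ge x_{M+1}=0$, and

$$
\rho_{\{m\}}\le2^{-x_m},\qquad \rho_{[j]}\le2^{-y_j}. \tag{10}
$$

For the second inequality, either $\rho_{\{j+1\}}\ge2^{-x_{j+1}-1}$, or the minimum defining $x_{j+1}$ equals $2\zeta$ and $y_j=0$.

There are at most $(Y+1)^M\le2^p$ possible sequences $(x_m)$. Fix one, and let $\mathcal B$ be the set of $W$ that admit patterns satisfying (10). It suffices to rule out $\mathbb P(\mathcal B)\ge4^{-p}$.

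For $m\ge2$, estimate (9) applies to both $A^1$ and $A^m$ at level $x_m$. Hence

$$
\begin{aligned}
\mathsf h(A^m\mid A^1)&\le\mathsf h(Z_{x_m}\mid A^1)+\mathsf h(A^m\mid Z_{x_m})\\
&=\mathsf h(Z_{x_m}\mid A^1)+\mathsf h(A^m)+\mathsf h(Z_{x_m}\mid A^m)-\mathsf h(Z_{x_m})\\
&\le\nu-x_m+12 .
\end{aligned}
$$

Put $S_j=\nu+\sum_{m=2}^j(\nu-x_m)$ and $t_j=\zeta-S_j$. By (9) and the chain rule,

$$
y_j-7\le\mathsf h(A_{[j]})\le S_j+12(M-1).
$$

It follows that $t_j\le x_{j+1}/2+12M$. In particular, $t_M\le12M$. For $j<M$, substituting $x_{j+1}=\nu+t_{j+1}-t_j$ gives

$$
t_j\le\frac{\nu+t_{j+1}}3+8M .
$$

Downward induction now gives $t_1\le(e_M-1)\nu+12M$. But $t_1=(e_M-1)\nu+C_0$ and $C_0>12M$. This contradiction proves (b), with $c=2^{-C_0}$ and failure probability at most $2^{-p}$.

### C.4 Proof of part (c)

Put $a=1/\sqrt{2M}$ and $y=(1+\frac1{2a})\nu+C_0$, and fix $s\le M$. Let $\mathcal B$ be the set of $W$ with $|W|\ge\sqrt p/2$ for which some $q^1,\dots,q^s$ satisfy

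$$
\rho_G\le\tfrac14K^{-a|G|}\quad\text{for all nonempty }G\subseteq[s],\qquad \rho_{[s]}\le2^{-y}.
$$

For each such $G$, the projection $\sum_{m\in G}\beta_mq^m$ of $W$ has norm at least $\sqrt p/4$. Since $|q^m|\le K\sqrt p$, some coefficient has $|\beta_m|\ge1/(4MK)$. Working downward from $n=s$, relabel the vectors so that, for $G=[n]$, this coefficient belongs to $q^n$.

Let $W'$ be the lower corner of the cell $Z_\nu$, so that $|W-W'|\le2\sqrt p/K$. Solving for $q^n$ gives

$$
\operatorname{dist}\big(q^n,\operatorname{span}(W',q^1,\dots,q^{n-1})\big)\le M(K^{1-an}+8)\sqrt p\le9MK^{(1-an)_+}\sqrt p. \tag{11}
$$

Suppose that $\mathbb P(\mathcal B)\ge4^{-p}$, and choose the tuple so that it also satisfies (11). The ball of radius $K\sqrt p$ in the span in (11) has a $\sqrt p$-net of size at most $(3K)^M\le2^p$. Given $Z_\nu,q^1,\dots,q^{n-1}$, the integer vector $q^n$ thus lies in one of $2^p$ balls of radius $10MK^{(1-an)_+}\sqrt p$. The volume bound gives

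$$
\mathsf h(q^n\mid Z_\nu,q^1,\dots,q^{n-1})\le(1-an)_+\nu+\log_2(110M).
$$

Since $\sum_{n\ge1}(1-an)_+\le1/(2a)$, estimates (8) and (9) yield

$$
y-7\le\mathsf h(q^1,\dots,q^s)\le\nu+2+\frac{\nu}{2a}+M\log_2(110M).
$$

This contradicts $C_0=20M^2$. The union of the sets $\mathcal B$ over $s\le M$ therefore has probability at most $2^{-p}$.

Outside this union, start from $[M]$ and remove groups with $\rho_G>\frac14K^{-a|G|}$ for as long as possible. If any vectors remain, they form one last group with $\rho_G>2^{-y}$. This partition satisfies

$$
\prod_i\rho_{G_i}\ge4^{-M}2^{-C_0}K^{-aM-1-1/(2a)}=cK^{-1-\sqrt{2M}}.\qquad∎
$$

## Appendix D: Proof of Proposition 1

**Smooth activations.** A product of nonzero linear forms is a nonzero polynomial. It therefore suffices to show that the partial derivatives of $g$ of order $M$ are linearly independent on the unit ball. Their Gram determinant is real analytic in the parameters of the head. If it is nonzero for one head, it is nonzero for almost every head.

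Take all weights of the head equal to one and all biases equal to zero. Then $g=\chi(s)$, where $s=\frac1N\sum_i\sigma(\xi_i)$ and $\chi$ is the $(L-1)$-fold composition of $\sigma$. Put

$$
\psi=\partial_1\cdots\partial_Ng=N^{-N}\chi^{(N)}(s)\prod_i\sigma'(\xi_i).
$$

The function $\chi$ is analytic, nonconstant and bounded at $-\infty$, so it is not a polynomial. Hence $\psi\not\equiv0$.

The function $\psi$ is also integrable. For tanh and sigmoid, $\sigma'$ is integrable and $\chi^{(N)}$ is bounded. For the other three activations,

$$
\sigma(t)=t_++O(1),\qquad |\sigma'(t)|\le Ce^{-(-t)_+/2},\qquad |\sigma^{(k)}(t)|\le C_ke^{-|t|/2}\quad(k\ge2).
$$

Since $N\ge2$, the chain rule gives $|\chi^{(N)}(s)|\le Ce^{-s_+/2}$. Hence $|\psi(\xi)|\le Ce^{-\|\xi\|_1/(2N)}$.

If a polynomial $P$ satisfies $P(\partial)g=0$ on the ball, analyticity gives $P(\partial)\psi=0$ everywhere. Thus $P(i\,\cdot)\hat\psi=0$. Since $\hat\psi$ is continuous and not identically zero, $P=0$.

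**ReLU: Condition 3.** For nonempty $S\subseteq[N]$ with $|S|\le M$, let $O_S$ be the open orthant on which exactly the first-layer neurons in $S$ are active. On $O_S$, the pre-activation $z_{2,k}$ is affine. Its gradient $a_{S,k}$ is row $k$ of $W_2/N$ restricted to $S$.

This pre-activation changes sign on $O_S$ if $(W_2)_{ki}\,b_{2,k}<0$ for some $i\in S$. By a binomial tail bound, with probability tending to one, each $i$ has at least $M^2$ such indices $k$.

For each resulting pair $(S,k)$, choose a point of $O_S$ at which $z_{2,k}$ is the only vanishing second-layer pre-activation. This is possible almost surely, and the choice uses only the first two layers. At that point, almost surely no later pre-activation vanishes. By symmetry, each later hidden layer has an active neuron there, except with probability $2^{-N}$.

When every later hidden layer has an active neuron, the derivative of the output with respect to $\sigma(z_{2,k})$ is one of finitely many nonzero polynomials in the later weights. It is thus nonzero almost surely, and $g$ has a kink with normal parallel to $a_{S,k}$. The union bound over pairs and layers costs at most $L(N+1)^{M+1}2^{-N}$, which tends to zero.

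Now take nonzero $u_1,\dots,u_M$. Choose $S$ with $|S|\le M$ that meets the support of each $u_i$. Almost surely, any $|S|$ of the vectors $a_{S,k}$ are linearly independent. Each $u_i$ is therefore orthogonal to at most $M-1$ of them. Since $M^2>M(M-1)$, some kink has a normal orthogonal to no $u_i$.

**ReLU: Condition 2.** Given the other parameters, only finitely many values of its bias make a pre-activation vanish on an open subset of $\mathbb R^N$. Almost surely, each hidden pre-activation therefore agrees at every $x$ with one of finitely many nonzero affine functions of $W_1x/\sqrt p$. These functions depend only on the head.

A nonconstant one has the form $\alpha\,(\omega\cdot X)+\beta$, with $|\omega|=1$ and with $\alpha\ge c$ by the singular value bound. For any unit vector $a$,

$$
\mathbb E[1+(a\cdot X)^4\mid\omega\cdot X=s]\le C(1+s^4).
$$

Since $(1+s^4)e^{-s^2/2}$ is bounded, this function contributes $O(t)$ to the expectation in Condition 2. A constant $\beta\neq0$ contributes at most $4t/|\beta|$. Summing the finitely many contributions proves the condition. ∎
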